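\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathbb H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1:}}

\begin{document}
\title[Chemo-repulsion with arbitrary power production]{On a chemo-repulsion model with arbitrary power production: global existence and vanishing diffusion for one-dimensional and radial planar solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
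\keywords{Chemo-repulsion, nonlinear production, bilinear control, vanishing viscosity, compensated compactness.}
\subjclass[2020]{35Q92; 35L65; 35K51; 35B25; 49J20}

\begin{abstract}
We consider, for any $p\ge1$, the controlled chemo-repulsion system
$$
\left\{\begin{array}{rcl}
\partial_tu-\eps\Delta u&=&\nabla\cdot(u\nabla v),\\
\partial_tv-\eps\Delta v+v&=&u^p+fv,
\end{array}\right.
$$
with no-flux conditions, on an interval or for radial solutions in a disc. The control $f$ lies in $L^s(0,T;W^{1,s})$ with $2<s<3$. We first prove that strong solutions are global and unique, with energy bounds independent of $\eps\in(0,1]$. Within this class, this removes the restriction $p\le2$ of the known planar theory. We then prove that, along a sequence $\eps\to0$, the densities converge strongly and the limit is a global weak solution of the system without diffusion. (In the disc, if $p<2$, test functions are spatially constant near the centre.) The data have arbitrary finite energy and may contain vacuum. In particular, we obtain global weak solutions with large data for the non-strictly hyperbolic system $u_t+(uq)_x=0$, $q_t+(u^p)_x=0$ on an interval. Both results rest on an explicit family of entropies, obtained by inverting a conformal map.
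\end{abstract}
\maketitle

\section{Introduction}

Cells that secrete a chemical and move away from it tend to spread out, so one expects their density to remain under control. The usual proofs of this rely on diffusion, and they break down when the signal production grows too fast. In this paper we obtain estimates from the transport part of the equations instead. We study, in $Q:=(0,T)\times\Omega$, the system
\begin{equation}\label{sys}
\left\{\begin{array}{rcl}
\partial_tu-\eps\Delta u&=&\nabla\cdot(u\nabla v),\\
\partial_tv-\eps\Delta v+v&=&u^p+fv,
\end{array}\right.
\end{equation}
where $u\ge0$ is the cell density, $v\ge0$ is the chemical concentration, $p\ge1$ and $0<\eps\le1$. The function $f$ is a bilinear control, extended by zero outside the region where it acts. We impose
\begin{equation}\label{bc}
u(0)=u_0\ge0,\quad v(0)=v_0\ge0\ \mbox{ in }\Omega,\qquad
\partial_{\bf n}u=\partial_{\bf n}v=0\ \mbox{ on }(0,T)\times\partial\Omega .
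\end{equation}

For $\eps=1$ and $f=0$, global regular solutions in planar domains were obtained by Cie\'slak, Lauren\c cot and Morales-Rodrigo \cite{CLM} when $p=1$, and in \cite{GRR} when $p=2$. The controlled planar problem was solved for $p=1$ in \cite{GMR}. Guill\'en-Gonz\'alez, Mallea-Zepeda and Villamizar-Roa \cite{GMV} treated $1<p\le2$ with $f\in L^s(Q)$, $s>2$, and left the case $p>2$ as an open problem. In three dimensions, the recent work \cite{GMRV} constructs weak solutions for $p\le5/3$, and adds a logistic term for larger $p$.

The obstacle is the following. If $M^2$ is the size of the energy and of its dissipation, the energy method gives $M\le C(1+\iint u^p)$. Interpolation bounds $\iint u^p$ by $M^{2(p-1)/p}$ in the plane and by $M^{2(p-1)/(p+1)}$ on an interval. So the argument stops at $p=2$ and $p=3$, respectively, and for $p>1$ its constants degenerate as $\eps\to0$. Moreover, large solutions are exactly those for which diffusion is weak: the change of unknowns $(u,v)\mapsto(\eps^{2/p}u,\eps v)(\eps t,x)$ turns the diffusivity $1$ into $\eps$. This leads to the system
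\begin{equation}\label{limit}
\partial_tu=\nabla\cdot(u\nabla v),\qquad \partial_tv+v=u^p+fv .
\end{equation}
In one dimension, with $q=-v_x$, its principal part is the system of conservation laws
\begin{equation}\label{hyp}
u_t+(uq)_x=0,\qquad q_t+(u^p)_x=0,
\end{equation}
to which it reduces when $f=1$.

For $p=1$, system \eqref{hyp} is also the Keller--Segel consumption model with logarithmic sensitivity and without diffusion, the nutrient being $e^{-v}$. Its Riemann problem and its shocks were studied by Rascle \cite{Ra} and by Wang and Hillen \cite{WH}. T\'oth and Werner \cite{TW} met it as the formal hydrodynamic limit of a deposition model. Large data can be handled when cell diffusion is kept; see, for instance, \cite{LPZ}. Without diffusion there are several difficulties. The two characteristic speeds coincide at $(u,q)=(0,0)$, one field degenerates on the vacuum $u=0$, and already for $p=1$ the invariant regions given by the Riemann invariants are unbounded. Thus the $L^\infty$ theory of compensated compactness \cite{Ta,DP,Se} does not apply. The finite-energy theories \cite{Sh,LW,CP} use the particular entropies of elasticity and gas dynamics. To our knowledge, global existence for \eqref{hyp} with general large data has not been proved for any $p\ge1$.

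We prove two results. Both hold for every $p\ge1$, on an interval or for radial solutions in a disc, and for controls with one spatial derivative in $L^s$, $s>2$. First, strong solutions of \eqref{sys}-\eqref{bc} are global, with energy bounds independent of $\eps$. This answers the question of \cite{GMV} under these two additional assumptions; we make no claim for nonradial planar solutions or for rougher controls. Second, for arbitrary data of finite energy, a subsequence converges as $\eps\to0$ to a weak solution of \eqref{limit}, in the sense of Definition \ref{weak}.

The key observation is that the function
$$
\xi\longmapsto \xi^{1/(p+1)}\Big(\frac{u^p}{\xi}-q+\frac{\xi}{p+2}\Big)
$$
has an inverse from the plane with two slits into the upper half-plane. The tips of the slits are the Riemann invariants of \eqref{hyp}, and a power of the inverse, evaluated at any fixed point, is an entropy with an explicit Hessian. The energy dissipation does not control these Hessians, so we construct a second entropy whose dissipation does. We deduce the local estimate
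$$
\iint u^p\le C M^{1-1/p^2},
$$
which is sublinear for all $p$ and uniform in $\eps$. The boundary values on the slits then give a short reduction of the Young measure.

Several ideas are borrowed. The relation between slit maps and systems of hydrodynamic type goes back to Gibbons and Tsarev \cite{GT}. Entropies supported on one side of a level curve of a Riemann invariant were used by Serre \cite{Se}, and the three-entropy identity is used as in \cite{LPS}. Lemma \ref{inter} is the classical interaction identity; see \cite{GP}. For fixed $\eps$, the passage from energy bounds to strong solutions follows \cite{GMV}.

Section \ref{sec2} contains the notation and the main results. In Section \ref{sec3} we construct the entropies. Section \ref{sec4} is devoted to the uniform estimates and to strong solutions, and Section \ref{sec5} to the limit $\eps\to0$.

\section{Preliminaries and main results}\label{sec2}

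Either $n=1$ and $\Omega=(0,\ell)$, or $n=2$ and $\Omega=\{|x|<\ell\}$. \emph{When $n=2$, all data and controls are assumed to be radial.} For $\delta>0$ we put $\Omega_\delta:=\Omega$ if $n=1$, and $\Omega_\delta:=\{\delta<|x|<\ell\}$ if $n=2$. We fix $T>0$, $p\ge1$ and $s\in(2,3)$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $L^r(X)$ for $L^r(0,T;X)$, and we set
$$
X_r:=\{z\in C([0,T];W^{2-2/r,r}(\Omega))\cap L^r(W^{2,r})\,:\,\partial_tz\in L^r(Q)\}.
$$
The energy is
$$
\mathcal E(u,v):=\int_\Omega\Big(G(u)+\frac12|\nabla v|^2\Big),\qquad
G(u):=\begin{cases}u^p/(p-1),&p>1,\\ u\log u+1,&p=1.\end{cases}
$$

We will use the following form of the div-curl lemma \cite{CDM}. Here $W^{-1,1}$ is the dual of $W_0^{1,\infty}$.

\begin{lemma}\label{divcurl}
Let $U_k\rightharpoonup U$ and $V_k\rightharpoonup V$ in $L^2(\mathcal O;\mathbb R^2)$, where $\mathcal O$ is a rectangle. If ${\rm div}\,U_k$ and ${\rm curl}\,V_k$ are precompact in $W^{-1,1}(\mathcal O)$ and $U_k\cdot V_k$ is equi-integrable, then $U_k\cdot V_k\to U\cdot V$ in distributions.
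\end{lemma}

\begin{definition}\label{strong}
Let $f\in L^s(W^{1,s})$, and let $(u_0,v_0)\in H^1(\Omega)\times W^{2-2/s,s}(\Omega)$ be nonnegative. A strong solution is a pair $(u,v)\in X_2\times X_s$ of nonnegative functions that satisfies \eqref{sys} a.e.\ in $Q$, together with \eqref{bc}.
\end{definition}

\begin{theorem}[Global strong solution]\label{T1}
Let $\Omega$ be an interval, or a disc with radial data and control. Under the hypotheses of Definition \ref{strong}, for all $p\ge1$ and $\eps\in(0,1]$, problem \eqref{sys}-\eqref{bc} has a unique strong solution. If
\begin{equation}\label{K0}
\int_\Omega G(u_0)+\|v_0\|_{H^1}+\|f\|_{L^1(W^{1,s})}\le K_0,
\end{equation}
then
\begin{gather}
\sup_{t\le T}\Big(\int_\Omega G(u)+\|v\|_{H^1}^2\Big)+\eps\iint_Q\big(|\nabla u^{p/2}|^2+|\Delta v|^2\big)\le K,\label{B1}\\
\int_0^T\!\!\int_{\Omega_\delta}\big(u^{p+1}+u|\nabla v|^2\big)\le K_\delta\qquad(\delta>0).\label{B2}
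\end{gather}
The constants depend only on $p,s,\Omega,T,K_0$ and, in \eqref{B2}, on $\delta$. They do not depend on $\eps$.
\end{theorem}

\begin{corollary}[Global optimal solution]\label{opt}
In the setting of Theorem \ref{T1}, let $\mathcal F$ be a nonempty, bounded, closed and convex set of controls in $L^s(W^{1,s})$. Let $Q_d:=(0,T)\times\Omega_d$ with $\Omega_d\subset\Omega$ open, let $u_d,v_d\in L^2(Q_d)$, and let $\gamma_u,\gamma_v,\gamma_f\ge0$. Then
$$
J(f):=\frac{\gamma_u}2\|u-u_d\|^2_{L^2(Q_d)}+\frac{\gamma_v}2\|v-v_d\|^2_{L^2(Q_d)}+\frac{\gamma_f}s\|f\|^s_{L^s(Q)}
$$
attains its minimum on $\mathcal F$.
\end{corollary}

We now turn to the problem without diffusion.

\begin{definition}\label{weak}
A weak solution of \eqref{limit} with data $(u_0,v_0)$ is a pair of nonnegative functions such that $G(u)\in L^\infty(L^1)$, $v\in L^\infty(H^1)\cap C([0,T];L^2)$ and $u\nabla v\in L^1((0,T)\times\Omega_\delta)$ for all $\delta>0$, the second equation holds in $L^1(Q)$, $v(0)=v_0$, and
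\begin{equation}\label{wf}
\iint_Q\big(u\,\partial_t\varphi-u\nabla v\cdot\nabla\varphi\big)+\int_\Omega u_0\,\varphi(0)=0
\end{equation}
for every $\varphi\in C^1(\overline Q)$ with $\varphi(T)=0$. If $n=2$ and $p<2$, we require \eqref{wf} only when $\nabla\varphi=0$ near $x=0$.
\end{definition}

\begin{theorem}[Vanishing diffusion]\label{T2}
Let $\Omega$ be an interval, or a disc with radial data and control. Let $p\ge1$, $f\in L^s(W^{1,s})$, and $u_0,v_0\ge0$ with $G(u_0)\in L^1(\Omega)$ and $v_0\in H^1(\Omega)$. Let $(u^\eps,v^\eps)$ be strong solutions of \eqref{sys}-\eqref{bc} whose data satisfy $u_0^\eps\to u_0$ and $G(u_0^\eps)\to G(u_0)$ in $L^1$, and $v_0^\eps\to v_0$ in $H^1$. Then every sequence $\eps\to0$ has a subsequence along which
\begin{gather*}
u^\eps\to u\ \mbox{ in }L^p(Q),\qquad v^\eps\to v\ \mbox{ in }C([0,T];L^2),\\
u^\eps\nabla v^\eps\to u\nabla v\ \mbox{ in }L^1((0,T)\times\Omega_\delta)\ \mbox{ for all }\delta>0,
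\end{gather*}
and $\nabla v^\eps\to\nabla v$ weakly-$*$ in $L^\infty(L^2)$ and in measure on $\{u>0\}$. The limit is a weak solution of \eqref{limit} and satisfies \eqref{B2}. If $f\le1$, then for a.e.\ $t$
\begin{equation}\label{EI}
\mathcal E(u,v)(t)+\int_0^t\|\nabla v\|^2\le\mathcal E(u_0,v_0)+\int_0^t\!\!\int_\Omega\nabla(fv)\cdot\nabla v .
\end{equation}
\end{theorem}

Suitable approximate data always exist; one may use the Neumann heat semigroup. Taking $n=1$ and $f=1$, we obtain the following.

\begin{corollary}
Let $p\ge1$, $T>0$, $u_0\ge0$, $G(u_0)\in L^1(0,\ell)$ and $q_0\in L^2(0,\ell)$. Then \eqref{hyp}, with zero mass flux at $x=0$ and $x=\ell$, has a weak solution on $(0,T)$ with these data, whose energy $\int_0^\ell (G(u)+q^2/2)$ is at most the initial one for a.e.\ $t$.
\end{corollary}

We do not address uniqueness for \eqref{limit}. Local entropy inequalities are discussed in Remark \ref{entrem}.

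\section{Entropies of the System without Diffusion}\label{sec3}

In this section $u>0$ and $q\in\mathbb R$ are independent variables, and $(u_x,q_x)$ is an arbitrary vector. We set
\begin{gather*}
\sigma:=\frac1{p+1},\qquad w:=u^p,\qquad \rho:=\sqrt{q^2+4pw},\qquad \lambda_\pm:=\frac{q\pm\rho}2,\qquad H:=w^{2\sigma}\rho^{1-2\sigma},\\
A_\pm:=(p+1)|\lambda_\pm|^\sigma\Big(\frac{|\lambda_\mp|}p-\frac{|\lambda_\pm|}{p+2}\Big),\qquad L_\pm:=|\lambda_\pm|^\sigma\rho .
\end{gather*}
The $\lambda_\pm$ are the characteristic speeds of \eqref{hyp}. We have $\lambda_+|\lambda_-|=pw$ and $pw/\rho\le|\lambda_\pm|\le\rho$. Also $|A_\pm|\le CL_\pm$, $\max\{A_+,A_-\}>0$, and
\begin{equation}\label{H}
H=u(u\rho)^{1-2\sigma}\le C\rho^{1+2\sigma},\qquad \rho H=(u\rho)^{2-2\sigma}\le Cu\rho^{2-2\sigma/p}.
\end{equation}
With $w_x:=pu^{p-1}u_x$, we split the energy dissipation as
$$
D:=q_x^2+pu^{p-2}u_x^2=D_++D_-,\qquad D_\pm:=\frac{(\lambda_\pm q_x-w_x)^2}{|\lambda_\pm|\rho}.
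$$
For $R\ge1$ and $N:=R^{1+\sigma}$ we define the weighted dissipations
$$
\cD_0:=\sum_\pm|\lambda_\pm|^{2\sigma-1}D_\pm,\qquad
\cD_R:=\sum_\pm|\lambda_\pm|^{2\sigma-1}\Big(1+\frac{NL_\pm^{1/2}}{(N+|A_\pm|)^{3/2}}\Big)D_\pm .
$$
The identity $\rho w_x=\lambda_-(\lambda_+q_x-w_x)-\lambda_+(\lambda_-q_x-w_x)$ gives $u_x^2/u^2\le2\rho^{-1}\sum D_\pm/|\lambda_\pm|$. Since $|\lambda_\pm|^{2\sigma}\ge H/\rho$ and $2\sigma\le1$, it follows that
\begin{equation}\label{grad}
H\big(u_x^2/u^2+q_x^2/\rho^2\big)\le C\cD_0 .
\end{equation}

An entropy pair is a pair $(\eta,\Psi)$ of real or complex $C^1$ functions with
$$
\Psi_q=u\eta_u,\qquad u\Psi_u=uq\,\eta_u+pw\,\eta_q .
$$
We write $\eta''$ for the Hessian form of $\eta$ at the vector $(u_x,q_x)$. The rescaled functions
\begin{equation}\label{scale}
\eta^R:=R^{1+2\sigma}\eta(R^{-2/p}u,q/R),\qquad \Psi^R:=R^{2+2\sigma}\Psi(R^{-2/p}u,q/R)
\end{equation}
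again form an entropy pair. This scaling leaves $H$ invariant, and it turns a bound of $\eta''$ by $\cD_1$ into the same bound of $(\eta^R)''$ by $\cD_R$.

\subsection{The slit map}
Let $\HH$ be the open upper half-plane. For $\xi\in\overline\HH\setminus\{0\}$, with $0\le\arg\xi\le\pi$, we put
$$
\zeta:=\xi^\sigma,\qquad Z:=w\zeta^{-p},\qquad \Phi:=\zeta\Big(q-\frac\xi{p+2}\Big),\qquad
\Lambda:=Z-\Phi=\zeta\Big(\frac w\xi-q+\frac\xi{p+2}\Big).
$$
Let $\omega_+:=1$ and $\omega_-:=-e^{i\pi\sigma}$. We define the slits and the lines that contain them by
$$
\Gamma:=\omega_+[A_+,\infty)\cup\omega_-[A_-,\infty),\qquad \cL:=\omega_+\mathbb R\cup\omega_-\mathbb R .
$$

\begin{lemma}\label{map}
For $a\in\mathbb C\setminus\Gamma$, the equation $\Lambda(\xi)=a$ has exactly one root $\xi(a)=\xi(a;u,q)$ in $\HH$, and this root is simple. Moreover:
\begin{enumerate}
\item[(i)] Fix a sign and let $y:=\xi(a)/\lambda_\pm-1$. If $|y|\le1/2$, then $|a-\omega_\pm A_\pm|\le CL_\pm|y|^2$. If $|a-\omega_\pm A_\pm|\le cL_\pm$, then $L_\pm|y|^2\le C|a-\omega_\pm A_\pm|$. The constants depend only on $p$.
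\item[(ii)] Let $a\ne0$ be real. If $a<A_+$, then $\xi(a\pm i0)=\xi(a)\in\HH$. If $a\ge A_+$, then $\xi(a+i0)$ and $\xi(a-i0)$ are the largest and the smallest positive roots of $\Lambda=a$.
\item[(iii)] For $a\notin\cL$, $\xi(a)$ extends continuously to $u=0$. When $u=0$ and $a>0$, we have $\xi(a-i0)=0$, and $\xi(a+i0)$ is the unique positive root of $\Lambda=a$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Lambda'(\xi)=\sigma\xi^{\sigma-2}(\xi-\lambda_+)(\xi-\lambda_-)$. For $r>0$ the numbers $\Lambda(\pm r)/\omega_\pm$ are real, and
\begin{equation}\label{min}
\min_{r>0}\frac{\Lambda(\pm r)}{\omega_\pm}=\min_{r>0}r^\sigma\Big(\frac wr\mp q+\frac r{p+2}\Big)=A_\pm .
\end{equation}
Thus $\Lambda$ maps $\mathbb R\setminus\{0\}$ onto $\Gamma$, and $|\Lambda|\to\infty$ at $0$ and at $\infty$. The slits are disjoint because $\max\{A_+,A_-\}>0$, so $\mathbb C\setminus\Gamma$ is connected. By the argument principle, the number of roots in $\HH$ does not depend on $a\notin\Gamma$. Take $a=it$ with $t$ large. Near $0$ we have $\Lambda\sim w\xi^{\sigma-1}$, whose argument lies in $[-\pi(1-\sigma),0]$, so there is no root. Near $\infty$ we have $\Lambda\sim\xi^{1+\sigma}/(p+2)$, and there is exactly one.

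In the variable $y$, the function $\Lambda$ extends to $|y|<1$ as
\begin{equation}\label{tip}
\Lambda=\omega_\pm\big(A_\pm+L_\pm g(y)\big),\qquad g(0)=0,\qquad g'(y)=\sigma y(1+y)^{\sigma-2}\Big(1+\frac{|\lambda_\pm|}\rho y\Big).
\end{equation}
This gives the first part of (i). On a disc whose radius depends only on $p$, $g$ is the square of a univalent function that is real on the real axis and has derivative $\sqrt{\sigma/2}$ at $0$. The two square roots of $(a/\omega_\pm-A_\pm)/L_\pm$ are not real. When they are small, one of them therefore corresponds to a point of $\HH$, which must be $\xi(a)$. This gives the second part of (i), and also (ii) for $a=A_+$. For $a>A_+$, (ii) follows from the inverse function theorem, since $\Lambda'>0$ at the larger root and $\Lambda'<0$ at the smaller one. For $a<A_+$ we have $a\notin\Gamma$.

Let $a\notin\cL$ and $(u,q)\to(0,q_0)$. The roots remain bounded. If the limit equation has a root in $\HH$, then by Hurwitz's theorem this root is unique and $\xi(a)$ converges to it. Otherwise $\xi(a)\to0$, since a nonzero real root would force $a\in\cL$. For $u=0$ and $\xi\in\HH$ we have $0<\arg\Lambda<\pi(1+\sigma)$, so $\xi(a)=0$ just below the positive axis. Just above it, the inverse function theorem applies at the positive root.
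\end{proof}

Uniqueness of the root gives the symmetry
\begin{equation}\label{mirror}
\xi(\omega_-\bar a;u,-q)=-\overline{\xi(a;u,q)},
\end{equation}
which exchanges the signs $+$ and $-$. The point $a_*:=e^{-i\pi(1-\sigma)/2}\notin\cL$ is fixed by $a\mapsto\omega_-\bar a$.

\subsection{The entropies and their bounds}
Let $h(Z):=Z^{1-1/p}/(p-1)$ if $p>1$, and $h(Z):=\log(Z/a_*)-1$ if $p=1$, with principal branches. We define
\begin{align*}
E&:=a\zeta+u\,h(Z)+\frac{q\zeta^2}2-\frac{\zeta^2\xi}{(p+2)(p+3)},\\
F&:=-\frac{(Z-a)^2}2+uq\big(h(Z)+Z^{1-1/p}\big)+\frac{p\,w\zeta^2}{2(p+2)} .
\end{align*}

\begin{lemma}\label{ent}
Along any branch of simple roots of $\Lambda=a$, both $(E,F)$ and $(\zeta,\Phi)$ are entropy pairs. With $\kappa_\pm:=\zeta^2/(\xi-\lambda_\pm)$, we have
$$
E_u=h(Z)+Z^{1-1/p},\qquad E_q=\frac{\zeta^2}2,\qquad E''=\sum_\pm\kappa_\pm D_\pm,\qquad \zeta''=\sum_\pm(\partial_a\kappa_\pm)D_\pm .
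$$
\end{lemma}

\begin{proof}
Regard $\zeta$ as an independent variable. Since $uZ^{-1/p}=\zeta$, we find $\partial_\zeta E=a-\Lambda$ and $\partial_\zeta F=(a-\Lambda)\partial_\zeta Z$. Hence, at a root, first derivatives may be computed with $\zeta$ frozen. This gives $E_u$, $E_q$, $F_q=uE_u$, and
$$
uF_u=-pZ\Phi+uqE_u+pq\zeta Z+\frac{p^2w\zeta^2}{2(p+2)}=uqE_u+pwE_q .
$$
Next, $\partial_\zeta\Lambda=(\xi-\lambda_+)(\xi-\lambda_-)/\xi$. The formula for the Hessian of a critical value gives
$$
E''=pu^{p-2}\zeta^{1-p}u_x^2+\frac{(\Lambda_uu_x+\Lambda_qq_x)^2}{\partial_\zeta\Lambda}
=\frac{\zeta^2}\xi\Big(\frac{w_x^2}{pw}+\frac{(\xi q_x-w_x)^2}{(\xi-\lambda_+)(\xi-\lambda_-)}\Big).
$$
The last bracket vanishes at $\xi=0$, and partial fractions yield the stated formula. Finally, $(\zeta,\Phi)=\partial_a(E,F)$.
\end{proof}

From now on $\zeta$, $\Phi$ and $Z$ are evaluated at $\xi(a)$, unless another root is specified.

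\begin{lemma}\label{bounds}
Let $a\notin\cL$. Then
\begin{gather}
|\zeta|\le C(1+\rho)^\sigma,\qquad |\Phi|^2+|Z|^2\le C(1+\rho H),\label{size}\\
|\zeta_u|\le C(1+H/u),\qquad |\zeta_q|\le C|\zeta|^2,\qquad |\zeta''|\le C\cD_1 .\label{der}
\end{gather}
The constants depend on $p$ and $a$. In \eqref{size} they are uniform for bounded $a$.
\end{lemma}

\begin{proof}
The equation $\Lambda=a$ gives $|\xi|\le C(1+\rho)$. Hence $|Z||\Phi|^p\le Cu^p(1+\rho)^p\le C(1+u\rho)^p$. Since $Z-\Phi=a$, this proves \eqref{size}.

The function $\xi$ maps a fixed disc around $a$ into $\HH$, so the Schwarz--Pick lemma gives $|\xi_a|\le C\Im\xi$. In particular, $|\zeta_a|\le C|\zeta|$ and $|\partial_a\kappa_\pm|\le C|\kappa_\pm|$. The first two bounds in \eqref{der} now follow from $\zeta_u=-p\zeta_aZ/u$, $|\zeta Z|/u=|Z|^{1-1/p}$ and $\zeta_q=\zeta\zeta_a$.

Let $y$ be as in Lemma \ref{map}(i), and omit the sign. If $|y|\ge1/2$, then $|\xi-\lambda|\ge c(|\xi|+|\lambda|)$, so $|\partial_a\kappa|\le C|\kappa|\le C|\lambda|^{2\sigma-1}$. If $|y|\le1/2$, then \eqref{tip} gives $|\xi_a|\le C|\lambda|/(L|y|)$, and therefore
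$$
|\partial_a\kappa|\le C|\lambda|^{2\sigma-1}L^{-1}|y|^{-3}.
$$
Since $|a-\omega A|\ge c(1+|A|)$, Lemma \ref{map}(i) gives $|y|^2\ge c(1+|A|)/L$. The bound on $\zeta''$ follows.
\end{proof}

The entropy attached to $a_*$ behaves like a truncation of the density.

\begin{lemma}\label{trunc}
For $a=a_*$, let $m:=a_*^{1/p}\zeta$ and $e:=m-u$. Their fluxes are $\Psi_m:=m(q-\xi/(p+2))$ and $\Psi_e:=\Psi_m-uq$. We have $|Z|\ge1$, $|\xi|\le Cw/\rho$, $|m|\le u$, and
\begin{equation}\label{eb}
|e|+u|e_u|+\rho|e_q|+|\Psi_e|/\rho\le CH,\qquad |e''|\le C\cD_1 .
\end{equation}
Moreover,
\begin{equation}\label{pos}
\Im m\,\Re\Psi_m-\Re m\,\Im\Psi_m=\frac{|m|^2\Im\xi}{p+2}>0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\xi=i|\xi|e^{i\phi}$ with $|\phi|<\pi/2$. The imaginary part of $a_*/\zeta=w/\xi-q+\xi/(p+2)$ reads
$$
\cos(\sigma\phi)=\Big(|Z|-\frac{|\zeta\xi|}{p+2}\Big)\cos\phi .
$$
Hence $|Z|\ge1+|\zeta\xi|/(p+2)$, and then $\Lambda=a_*$ gives $|q\zeta|\le2|Z|$. Since $|Z|=w|\zeta|/|\xi|$, we get $|\xi|^2\le(p+2)w$ and $|q\xi|\le2w$. Thus $|\xi|\le Cw/\rho$.

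Next, $m=u(Z/a_*)^{-1/p}$ and $|Z-a_*|=|\Phi|\le Cu\rho$. So $|m|\le u$ and $|e|\le Cu\min\{1,u\rho\}\le CH$. Also $|m\xi|\le C\min\{u^{p+2},u\rho\}\le C\rho H$, which bounds $\Psi_e=eq-m\xi/(p+2)$. The bounds on $e_q$ and $e''$ follow from \eqref{der}, and so does the bound on $e_u$ when $u\rho\ge c$. When $u\rho$ is small, implicit differentiation gives
$$
um_u=m\Big(1+\frac{\zeta(q-\xi)}{pZ}\Big)^{-1}=u+O(u^2\rho),
$$
so again $u|e_u|\le CH$. Identity \eqref{pos} is immediate.
\end{proof}

\subsection{An entropy that controls the others}
Let $\mathfrak l:=1$ if $p>1$, and $\mathfrak l:=\log(2+u\rho)$ if $p=1$.

\begin{lemma}\label{dom}
For each $R\ge1$ there is a real entropy pair $(\eta^\sharp,\Psi^\sharp)$ such that
\begin{equation}\label{sb}
|\eta^\sharp|\le C(\rho^{1+2\sigma}+\mathfrak lH),\qquad u|\eta^\sharp_u|+|\Psi^\sharp|/\rho\le C\mathfrak lH,\qquad |\eta^\sharp_q|\le C\rho^{2\sigma},
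\end{equation}
and, in the sense of distributions on $\{u>0\}$,
$$
(\eta^\sharp)''\ge c\cD_R\ \mbox{ if }p>1,\qquad (\eta^\sharp)''\ge c\cD_R-CD\ \mbox{ if }p=1 .
$$
The positive constants $c,C$ depend only on $p$.
\end{lemma}

\begin{proof}
\underline{Case $p>1$.} We take $a=0$, so that the equation becomes
$$
P(\xi):=\xi^2-(p+2)q\xi+(p+2)w=0 .
$$
If the roots are real, call them $\xi_1,\xi_2$ with $|\xi_1|\le|\xi_2|$. Otherwise let $\xi_1=\xi_2$ be the root in $\HH$. Define
$$
\eta^\sharp:=\Re\big[i^{1-2\sigma}\big(E(\xi_1)+2(p+2)E(\xi_2)\big)\big],
$$
and define $\Psi^\sharp$ in the same way from $F$. We have $cw/\rho\le|\xi_j|\le C\rho$, hence $|Z|\le C(u\rho)^{1-\sigma}$, and \eqref{sb} follows. The roots are continuous, and they have square-root singularities on the curve $(p+2)q^2=4w$. So the pair is $C^1$ and $\nabla\eta^\sharp\in W^{1,1}_{loc}$, and it suffices to bound the Hessian off this curve.

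By the symmetry $(q,\xi)\mapsto(-q,-\bar\xi)$, we need only consider the coefficient of $D_+$. Write $\lambda,A,L$ for $\lambda_+,A_+,L_+$, and $k(\xi):=\Re[i^{1-2\sigma}\xi^{2\sigma}/(\xi-\lambda)]$. Since $|A|\le CL$, it is enough to prove
\begin{equation}\label{goal}
k(\xi_1)+2(p+2)k(\xi_2)\ge c\lambda^{2\sigma-1}(L/|A|)^{1/2}.
\end{equation}
We will use $P(\lambda)=(p+2)\lambda\rho A/L$ and the identity
$$
(p+2)q^2-4w=-p(p+2)^2\Big(\frac{|\lambda_-|}p-\frac{\lambda_+}{p+2}\Big)\Big(\frac{\lambda_+}p-\frac{|\lambda_-|}{p+2}\Big).
$$

Suppose that the roots are not real. Then $|\xi|$, $\lambda$ and $\rho$ are comparable, and $|\xi-\lambda|^2=P(\lambda)$. Hence $A>0$, which means $|\xi|^2=(p+2)w>\lambda^2$. With $\vartheta:=\arg\xi$, it follows that $\vartheta\le\arg(\xi-\lambda)\le(\pi+\vartheta)/2$. Therefore
$$
\big|(1-2\sigma)\tfrac\pi2+2\sigma\vartheta-\arg(\xi-\lambda)\big|\le\pi\max\{\sigma,\tfrac12-\sigma\}<\tfrac\pi2 .
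$$
So $k(\xi)\ge c|\xi|^{2\sigma}/|\xi-\lambda|$, which gives \eqref{goal}.

Suppose that the roots are negative. Then $k(\xi_j)=\sin(\pi\sigma)|\xi_j|^{2\sigma}/(|\xi_j|+\lambda)>0$. Since $q<0$, both $|\xi_1|$ and $\lambda$ are comparable to $w/\rho$, and $A\ge cL$. This gives \eqref{goal}.

Suppose that the roots are positive. Then $q>0$, so $A_->0$, and the identity above gives $A<0$. Thus $\xi_1<\lambda<\xi_2\le(p+2)\lambda$ and $\xi_1\xi_2<\lambda^2$. Consequently,
$$
\lambda-\xi_1\ge\frac{\lambda(\xi_2-\lambda)}{\xi_2}\ge\frac{\xi_2-\lambda}{p+2}.
$$
Here $k(\xi_j)=\sin(\pi\sigma)\xi_j^{2\sigma}/(\xi_j-\lambda)$, so $|k(\xi_1)|\le(p+2)k(\xi_2)$. Moreover, $(\xi_2-\lambda)^2\le(p+2)|P(\lambda)|\le C\lambda^2|A|/L$. Again \eqref{goal} follows.

\medskip
\underline{Case $p=1$.} For $R=1$ we take $(\eta^\sharp,\Psi^\sharp):=-\Re(E,F)$ at $a=a_*$. By Lemmas \ref{bounds} and \ref{trunc},
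$$
1\le|Z|^2\le C(1+u\rho),\qquad |\zeta|\le u,\qquad |\xi|\le Cu/\rho,\qquad |\Phi|^2\le Cu\rho .
$$
These give \eqref{sb}. For $R>1$ we rescale by \eqref{scale}, which only decreases the logarithm.

By \eqref{mirror}, it remains to bound from below
$$
-\Re\kappa_+=-\Re\frac\xi{\xi-\lambda}=\frac{\lambda^2-|\xi|^2}{2|\xi-\lambda|^2}-\frac12 .
$$
Let $y:=\xi/\lambda-1$. If $|y|\ge1/2$, then $|\kappa_+|\le3$. Suppose that $|y|\le1/2$, and let $\tau:=\Im\zeta>0$. Then $4\lambda\tau^2=2\lambda(|\xi|-\Re\xi)\le\lambda^2|y|^2$. The imaginary part of $\Lambda=a_*$ reads
$$
\frac{(\lambda-|\xi|)(|\xi|+|\lambda_-|)}{|\xi|}=\frac1{\sqrt2\,\tau}-\frac43\tau^2 .
$$
The factor $(|\xi|+|\lambda_-|)/|\xi|$ is comparable to $\rho/\lambda\ge1$. Hence
$$
-\Re\kappa_+\ge cL^{-1}|y|^{-3}-C .
$$
In particular, $-\Re\kappa_+\ge-C$ in all cases. If $(1+|A|)/L$ is small, Lemma \ref{map}(i) gives $|y|^2\le C(1+|A|)/L\le1/4$, so
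$$
-\Re\kappa_+\ge cL^{1/2}(1+|A|)^{-3/2}-C .
$$
Otherwise $L^{1/2}(1+|A|)^{-3/2}$ is bounded, and the same inequality holds.
\end{proof}

\section{Uniform Estimates and Global Strong Solutions}\label{sec4}

Suppose that $f$, $u_0>0$ and $v_0\ge0$ are smooth, and that the data satisfy the boundary conditions. By the standard local theory \cite{Am,HW}, there is a unique maximal classical solution. It is smooth for $t>0$, it satisfies $u>0$ and $v\ge0$, and it continues as long as $\|u\|_{L^\infty}+\|v\|_{W^{1,\infty}}$ stays bounded. It is radial if $n=2$, and it conserves $\int_\Omega u$. We call it a \emph{regular solution}.

Fix a regular solution on $[0,t_1]$, with $t_1\le T$, and put
$$
M^2:=1+\sup_{t\le t_1}\Big(\int_\Omega G(u)+\|v\|_{H^1}^2\Big)+\eps\iint_\Omega\big(pu^{p-2}|\nabla u|^2+|\Delta v|^2\big).
$$
In this section $\iint_B$ means $\int_0^{t_1}\!\int_B$. Constants may depend on $p,s,\Omega,T$ and on $K_0$ from \eqref{K0}, but not on $\eps$ or $t_1$.

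\begin{lemma}\label{energy}
We have $M\le C(1+\iint_\Omega u^p)$. For every measurable $B\subset\Omega$, we have $\iint_Bu^p\le C|B|^{1/2}M$.
\end{lemma}

\begin{proof}
Test the equations by $G'(u)$ and $-\Delta v$ and add. The coupling terms cancel, and
\begin{equation}\label{eid}
\frac{d\mathcal E}{dt}+\eps\int_\Omega\big(pu^{p-2}|\nabla u|^2+|\Delta v|^2\big)+\|\nabla v\|^2=\int_\Omega\nabla(fv)\cdot\nabla v .
\end{equation}
Since $s>2$, we have $\|fv\|_{H^1}\le C\|f\|_{W^{1,s}}\|v\|_{H^1}$. Let $\Theta(t)$ be the integral over $(0,t)$ of the second term in \eqref{eid}. As $\frac d{dt}\int v=\int(u^p+fv-v)$, the function $z:=(1+\mathcal E+\Theta)^{1/2}+\int v$ satisfies
$$
z'\le C\|f\|_{W^{1,s}}\,z+\int_\Omega u^p .
$$
Gronwall's lemma gives the first claim. For the second, integrate $u^p=\partial_tv-\eps\Delta v+v-fv$ over $(0,t_1)\times B$ and use the Cauchy--Schwarz inequality.
\end{proof}

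\subsection{The one-dimensional form of the equations}
We now write $x\in(0,\ell)$ for the radial variable, and we set $q:=-v_x$, $\mu:=x^{n-1}$ and $b:=\mu'/\mu$. With $S:=\eps(bq)_x-q-(fv)_x$, the system becomes
\begin{equation}\label{1d}
(\mu u)_t+\big(\mu(uq-\eps u_x)\big)_x=0,\qquad q_t+(w-\eps q_x)_x=S .
\end{equation}
We reflect across $x=\ell$, and also across $x=0$ if $n=1$, taking $u,\mu$ even and $q,b,S$ odd. By \eqref{bc}, the extensions of $u$ and $q$ are $C^{1,1}$ in $x$ for $t>0$. So \eqref{1d} holds on $\cI:=(-\ell,2\ell)$ if $n=1$, and on $\cI:=(0,2\ell)$ if $n=2$. The mass flux vanishes at the ends of $\cI$. Every smooth entropy pair satisfies
\begin{equation}\label{bal}
\eta_t+(\Psi-\eps\eta_x)_x=-\eps\eta''+b\,\eta_u(\eps u_x-uq)+\eta_qS .
\end{equation}

Fix an interval $I_0\Subset\cI$, on which constants may also depend. Then
\begin{equation}\label{loc}
\sup_t\int_{I_0}\big(\rho^2+G(u)\big)+\eps\iint_{I_0}\big(D+u^{p+2}\big)\le CM^2,\qquad \int_0^{t_1}\|S\|_{L^2(I_0)}\le CM .
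\end{equation}
For the term $u^{p+2}$ we used $\int_{I_0}u\le C$ and
$$
\|u\|_{L^\infty(I_0)}^{p+1}\le C+C\Big(\int_{I_0}u^{(p-1)/2}|u_x|\Big)^2\le C+C\int_{I_0}D .
$$
For an interval $I\subset I_0$, let $I^d$ be its $d$-neighbourhood, where $0<d\le1$, and let
$$
Y(I):=1+\iint_Iu\rho^2,\qquad \gamma:=\max\{3/4,\,1-\sigma/p\}<1 .
$$
By \eqref{H}, $w+\mathfrak l\rho H\le Cu(1+\rho^2)^\gamma$. When $p=1$, the same bound holds for $\mathfrak l^2H$, and also $\mathfrak lH\le C(1+G(u)+\rho)$. H\"older's inequality and \eqref{loc} therefore give
\begin{equation}\label{low}
\sup_t\int_I\big(\rho^{1+2\sigma}+\mathfrak lH\big)+\iint_I\big(\mathfrak l\rho H+\mathfrak l^2H+\rho^{2\sigma}|S|\big)\le C\big(M^{1+2\sigma}+Y(I)^\gamma\big).
\end{equation}

\begin{lemma}\label{diss}
If $I^d\subset I_0$, then, uniformly in $R\ge1$,
$$
\eps\iint_I\cD_R\le Cd^{-2}\big(M^{1+2\sigma}+Y(I^d)^\gamma\big).
$$
\end{lemma}

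\begin{proof}
The solution takes its values in a compact subset of $\{u>0\}$, where the coefficients of $\cD_R$ are continuous. Apply the chain rule to mollifications of $\eta^\sharp$ and pass to the limit. This shows that \eqref{bal} holds for $\eta^\sharp$ as an inequality, with $(\eta^\sharp)''$ replaced by its lower bound from Lemma \ref{dom}.

Test this inequality by a cutoff $\varphi(x)\ge0$, equal to $1$ on $I$ and supported in $I^d$, and move all $x$-derivatives on the left side onto $\varphi$. By \eqref{sb} and \eqref{grad},
$$
\eps|b\,\eta^\sharp_uu_x|\le C\eps\,\mathfrak l(H\cD_0)^{1/2}\le\tfrac c2\,\eps\cD_R+C\mathfrak l^2H,
$$
and the first term on the right is absorbed. For $p=1$, the additional term $C\eps\iint\varphi D$ is at most $CM^2=CM^{1+2\sigma}$. All other terms are bounded by \eqref{sb} and \eqref{low}.
\end{proof}

\begin{lemma}\label{inter}
Let $\partial_t\alpha_j+\partial_x\beta_j=g_j$ on $(0,t_1)\times\cI$, $j=1,2$, with $\alpha_j,\beta_j$ continuous up to the boundary and $g_j$ integrable. Assume that $\beta_1$ vanishes at the left end of $\cI$, and that $\alpha_2,\beta_2$ have compact support in $x$. With $[\alpha]:=\sup_t\int_\cI|\alpha|$, we have
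$$
\Big|\iint_\cI(\alpha_1\beta_2-\alpha_2\beta_1)\Big|\le2[\alpha_1][\alpha_2]+[\alpha_1]\|g_2\|_{L^1}+[\alpha_2]\|g_1\|_{L^1}.
$$
\end{lemma}

\begin{proof}
Let $\mathcal A$ and $\mathcal G$ be the primitives in $x$ of $\alpha_1$ and $g_1$ that vanish at the left end. Then $\mathcal A_t=\mathcal G-\beta_1$, so
$$
\frac d{dt}\int_\cI\mathcal A\alpha_2=\int_\cI(\alpha_1\beta_2-\alpha_2\beta_1)+\int_\cI(\mathcal G\alpha_2+\mathcal Ag_2).
$$
Integrate in time.
\end{proof}

The next lemma is the main estimate of the paper.

\begin{lemma}\label{key}
For every interval $I\Subset\cI$, we have $Y(I)\le C_IM^{1+1/p}$.
\end{lemma}

\begin{proof}
Let $I^{3d}\subset I_0$. Put $Y:=Y(I^{3d})$, $\mathcal W:=\{q^2\le2w\}$ and
$$
\mathcal K:=d^{-3}\big(M^{1+2\sigma}+Y^\gamma+M^{2\sigma(3-2\sigma)}Y^{1/2-\sigma}\big).
$$
Given an entropy pair and a Lipschitz cutoff $\psi$, we call $(\psi\eta,\psi(\Psi-\eps\eta_x))$ its localization by $\psi$. We call $(\mu u,\mu(uq-\eps u_x))$ the mass pair; it has no source.

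\step1 For every $R\ge1$,
\begin{equation}\label{dy}
\iint_{I^d}u\rho^{2+2\sigma}\,1_{\mathcal W\cap\{R\le\rho\le2R\}}\le C\mathcal K .
\end{equation}

Rescale the pair of Lemma \ref{trunc} by \eqref{scale}, and write $e^R=e_1+ie_2$ and $\Psi_e^R=\Psi_1+i\Psi_2$. These satisfy \eqref{eb} with $\cD_R$ in place of $\cD_1$. By \eqref{grad}, $|\partial_xe_j|^2\le CH\cD_0$. Let $\theta:=R^{2/p-1-2\sigma}$ and $\eta_1:=u+\theta e_1$. Then $|\eta_1|\le u$ and $\theta|e_j|\le2u$. Consider
$$
\mathcal B:=e_2(uq+\theta\Psi_1)-\eta_1\Psi_2 .
$$
This is $R^{2/p+2+2\sigma}$ times the quantity \eqref{pos} at the state $(R^{-2/p}u,q/R)$. Thus $\mathcal B>0$. Since $\mathcal W\cap\{1\le\rho\le2\}$ is a compact subset of $\{u>0\}$, we have $\mathcal B\ge cu\rho^{2+2\sigma}$ on $\mathcal W\cap\{R\le\rho\le2R\}$.

Let $\varphi$ be a cutoff equal to $1$ on $I^d$ and supported in $I^{2d}$. By \eqref{bal}, the source $g$ of the localization of $(e_j,\Psi_j)$, by $\varphi$ or by $\varphi^2/\mu$, satisfies
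$$
|g|\le Cd^{-1}\big(\rho H+\eps H+\eps\cD_R+\rho^{2\sigma}|S|\big)1_{I^{2d}}.
$$
By \eqref{low} and Lemma \ref{diss}, $\|g\|_{L^1}+[\varphi e_j]\le C\mathcal K$.

We apply Lemma \ref{inter} twice. The first time we use the mass pair and the localization of $(e_2,\Psi_2)$ by $\varphi^2/\mu$. The second time we use the localizations of $(e_1,\Psi_1)$ and $(e_2,\Psi_2)$ by $\varphi$, and we multiply the result by $\theta$. Since $[\mu u]+\theta[\varphi e_j]\le C$, the sum gives
$$
\iint_\cI\varphi^2\mathcal B\le C\mathcal K+\eps\Big|\iint_\cI\varphi^2(e_2\partial_x\eta_1-\eta_1\partial_xe_2)\Big| .
$$
Integrating by parts in the term with $\partial_x\eta_1$, we bound the last term by
$$
C\eps\iint_{I^{2d}}\big(u(H\cD_0)^{1/2}+d^{-1}uH\big)\le C\mathcal K+Cd^{-1}\eps\iint_{I^{2d}}u^2H .
$$
Now $u^2H=u\,(u^{p+1})^{\sigma(3-2\sigma)}(\rho^2)^{1/2-\sigma}$, and the two exponents add up to $\frac12+2\sigma(1-\sigma)\le1$. H\"older's inequality for the finite measure $u\,dx\,dt$, together with \eqref{loc} and $\eps\le1$, gives
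$$
\eps\iint_{I^{2d}}u^2H\le CM^{2\sigma(3-2\sigma)}Y^{1/2-\sigma}.
$$
This proves \eqref{dy}.

\step2 Estimate on $\mathcal W$.

By \eqref{dy} and the conservation of mass,
\begin{equation}\label{warm}
\iint_{I^d}u\rho^2\,1_{\mathcal W}\le C+C\sum_{j\ge0}\min\{4^j,\,4^{-\sigma j}\mathcal K\}\le C\mathcal K^{1/(1+\sigma)} .
\end{equation}

\step3 Estimate outside $\mathcal W$.

Now let $\varphi$ be a cutoff equal to $1$ on $I$ and supported in $I^d$. Apply Lemma \ref{inter} to the mass pair and to the localization of $(q,w)$ by $\varphi^2/\mu$. After the same integration by parts,
$$
\iint_\cI\varphi^2u(q^2-w)\le Cd^{-1}\Big(M+\iint_{I^d}w+\eps\iint_{I^d}u(|q_x|+|q|)\Big)\le Cd^{-1}\big(M^{1+\sigma}+Y^\gamma\big).
$$
Here we used $\eps\iint u^2\le C(\eps\iint u^{p+2})^\sigma\le CM^{2\sigma}$. Since $\rho^2\le(2+4p)(q^2-w)+C\rho^21_{\mathcal W}$, we deduce from \eqref{warm} that
$$
Y(I)\le Cd^{-1}\big(M^{1+\sigma}+Y^\gamma\big)+C\mathcal K^{1/(1+\sigma)} .
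$$

\step4 Conclusion.

All powers of $Y$ on the right are less than $1$. After Young's inequality, the powers of $M$ are
$$
1+\sigma,\qquad \frac{1+2\sigma}{1+\sigma},\qquad \frac{4\sigma(3-2\sigma)}{1+4\sigma}.
$$
None of them exceeds $1/(1-\sigma)=1+1/p$. For the last one this follows from
$$
1+4\sigma-4\sigma(3-2\sigma)(1-\sigma)=(1-4\sigma)^2+4\sigma^2(1-2\sigma)\ge0 .
$$
Hence $Y(I)\le\frac12Y(I^{3d})+Cd^{-C}M^{1+1/p}$ whenever $I^{3d}\subset I_0$. As $Y(I_0)$ is finite, the usual iteration on nested intervals \cite[Lemma 6.1]{Gi} removes the first term on the right, for every $I\Subset I_0$. Since $I_0\Subset\cI$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
\begin{proof}
\underline{Uniform bounds.} For a regular solution and $I\Subset\cI$, Lemma \ref{key} and H\"older's inequality give
$$
\iint_Iu^p\le\Big(\iint_Iu^{p+1}\Big)^{1-1/p}\Big(\iint_Iu\Big)^{1/p}\le C_IM^{1-1/p^2}.
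$$
Together with Lemma \ref{energy}, this yields
$$
M\le C+C|\Omega\setminus\Omega_\delta|^{1/2}M+C_\delta M^{1-1/p^2}.
$$
Choosing $\delta$ small, we get $M\le C$. Thus \eqref{B1} and, by Lemma \ref{key}, \eqref{B2} hold as long as the regular solution exists.

\medskip
\underline{Strong norms.} In the rest of the proof, constants may depend on $\eps$ and on the norms of the data in Definition \ref{strong}. We argue as in \cite{GMV}. By \eqref{B1} and the inequality $\|z\|_{L^4}^2\le C\|z\|\|z\|_{H^1}$, $\nabla v$ is bounded in $L^4(Q)$. Testing the first equation by $u^{r-1}$ gives
$$
\frac d{dt}\|u^{r/2}\|^2\le C_r\big(1+\|\nabla v\|_{L^4}^4\big)\|u^{r/2}\|^2,
$$
so $u$ is bounded in $L^\infty(L^r)$ for all $r<\infty$. For smooth $f$ the same is true of $u^p+fv$. Heat semigroup estimates then bound $v$ in $W^{1,\infty}$ and $u$ in $L^\infty$, so regular solutions exist on $[0,T]$.

Moreover, $u^p+fv$ is bounded in $L^s(Q)$ in terms of $\|f\|_{L^s(W^{1,s})}$. Maximal regularity bounds $v$ in $X_s$. Testing the first equation by $-\Delta u$ gives
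$$
\frac d{dt}\|\nabla u\|^2+\eps\|\Delta u\|^2\le C\|u\|_{L^{2s/(s-2)}}^2\|\Delta v\|_{L^s}^2+C\big(1+\|\nabla v\|_{L^4}^4\big)\|u\|_{H^1}^2 .
$$
Gronwall's lemma and the equation now bound $u$ in $X_2$.

\medskip
\underline{Uniqueness and existence.} Let $(U,V)$ be the difference of two strong solutions $(u_j,v_j)$ with controls $f_j$. Test the equations for the difference by $U$ and $V-\Delta V$, and use $|u_1^p-u_2^p|\le p(u_1+u_2)^{p-1}|U|$. We obtain
\begin{equation}\label{stab}
\frac d{dt}\big(\|U\|^2+\|V\|_{H^1}^2\big)\le k(t)\big(\|U\|^2+\|V\|_{H^1}^2\big)+C\|f_1-f_2\|_{L^\infty}^2\|v_2\|^2,
\end{equation}
where
$$
k=C\big(1+\|u_1\|_{L^4}^4+\|\nabla v_2\|_{L^4}^4+\|(u_1+u_2)^{p-1}\|_{L^4}^4+\|f_1\|_{L^\infty}^2\big)\in L^1(0,T).
$$
This proves uniqueness. For existence, approximate $f$ by smooth controls. Approximate the data by applying the Neumann heat semigroup and adding a small constant; no compatibility condition is needed, since $s<3$. The corresponding regular solutions are bounded in $X_2\times X_s$, and by \eqref{stab} they converge in $C([0,T];L^2\times H^1)$. The limit is a strong solution. It satisfies \eqref{B1} and \eqref{B2} by lower semicontinuity.
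\end{proof}

\begin{proof}[Proof of Corollary \ref{opt}]
A subsequence of a minimizing sequence $f_k$ converges weakly to some $f\in\mathcal F$. The states are bounded in $X_2\times X_s$, hence precompact in $C([0,T];L^r)$ for all $r<\infty$. So we may pass to the limit in $u_k^p$, $u_k\nabla v_k$ and $f_kv_k$. The limit is the state associated with $f$, and $J(f)\le\liminf J(f_k)$.
\end{proof}

\section{The Vanishing Diffusion Limit}\label{sec5}

Let $\mathcal P$ be the real linear span of the pairs $\Re(\zeta,\Phi)$ and $\Im(\zeta,\Phi)$, for $a\notin\cL$. By Lemma \ref{map}(iii), its elements are continuous on $\{u\ge0\}$. We write $\langle\cdot\rangle$ for integration against a measure $\nu$.

\begin{lemma}\label{red}
Let $\nu$ be a probability measure on $[0,\infty)\times\mathbb R$ with $\langle(1+u)\rho^2\rangle<\infty$. Assume that
\begin{equation}\label{comm}
\langle\eta_1\Psi_2-\eta_2\Psi_1\rangle=\langle\eta_1\rangle\langle\Psi_2\rangle-\langle\eta_2\rangle\langle\Psi_1\rangle
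\end{equation}
for all $(\eta_j,\Psi_j)\in\mathcal P$. Then either $\nu$ is a Dirac mass, or $\nu$ is concentrated on $\{u=0\}$.
\end{lemma}

\begin{proof}
Call a real number $a\ne0$ admissible if $a>0$ or if $\nu(\{u=0\})=0$. Note that $A_\pm\le0$ when $u=0$. For admissible $a$, Lemma \ref{map} defines $\nu$-a.e.\ the pairs
$$
(\chi_a,\Sigma_a):=(\zeta,\Phi)(a+i0)-(\zeta,\Phi)(a-i0),\qquad (\iota_a,\Xi_a):=\Im(\zeta,\Phi)(a+i0).
$$
The first pair is real and vanishes on $\{A_+\ge a\}$, and $\chi_a>0$ on $\{A_+<a\}$. The second pair vanishes on $\{A_+\le a\}$, and $\iota_a>0$ on $\{A_+>a\}$. By \eqref{size}, \eqref{H} and dominated convergence, \eqref{comm} extends to these pairs.

\step1 At a fixed state, $\mathfrak s:=\Sigma_a/\chi_a$ is strictly decreasing in $a>A_+$ (with $a>0$ if $u=0$).

If $u=0$, then $\mathfrak s=q-\xi(a+i0)/(p+2)$, and the claim is clear. If $u>0$, write $\zeta(a\pm i0)=ze^{\pm\tau}$. By Lemma \ref{map}(ii), $\tau>0$ increases strictly with $a$. Computing the jump of $\Phi$ once from $\Phi=Z-a$ and once from the definition of $\Phi$, we find
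$$
-\mathfrak s=\frac w{z^{p+1}}\,\frac{\sinh p\tau}{\sinh\tau},\qquad q-\mathfrak s=\frac{z^{p+1}}{p+2}\,\frac{\sinh(p+2)\tau}{\sinh\tau}.
$$
Thus $\mathfrak s<\min\{0,q\}$, and
$$
\mathfrak s(\mathfrak s-q)=\frac w{p+2}\,\frac{\sinh p\tau\,\sinh(p+2)\tau}{\sinh^2\tau}.
$$
The right side increases strictly with $\tau$, because $p\ge1$. The left side decreases with $\mathfrak s$ on $(-\infty,\min\{0,q\})$. The claim follows.

\step2 If $a_1<a_2$ are admissible and $\nu(\{A_+<a_1\})>0$, then $\nu(\{A_+>a_2\})=0$.

Number the pairs $(\chi_{a_1},\Sigma_{a_1})$, $(\chi_{a_2},\Sigma_{a_2})$ and $(\iota_{a_2},\Xi_{a_2})$ as $1,2,3$, and put $B_{jk}:=\langle\eta_j\Psi_k-\eta_k\Psi_j\rangle$. By \eqref{comm},
$$
\langle\eta_3\rangle B_{12}+\langle\eta_1\rangle B_{23}+\langle\eta_2\rangle B_{31}=0 .
$$
The third pair vanishes wherever one of the others does not, so $B_{23}=B_{31}=0$. By Step 1, $B_{12}<0$. Hence $\langle\iota_{a_2}\rangle=0$, which is the claim.

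\step3 Conclusion.

By \eqref{mirror}, the image of $\nu$ under $q\mapsto-q$ also satisfies \eqref{comm}. So Step 2 holds for $A_-$ as well. Using positive levels, we see that $\max\{A_+,0\}$ and $\max\{A_-,0\}$ are $\nu$-a.e.\ constant. If both constants are zero, then $u=0$ $\nu$-a.e. Otherwise $u>0$ $\nu$-a.e., all nonzero levels are admissible, and both $A_+$ and $A_-$ are $\nu$-a.e.\ constant.

Finally, $(A_+,A_-)$ is injective on $\{u>0\}$. Indeed, by \eqref{min}, both functions increase strictly with $w$, while $A_+$ decreases and $A_-$ increases strictly with $q$. Thus $\nu$ is a Dirac mass.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
\begin{proof}
By the approximation in the proof of Theorem \ref{T1} and a diagonal argument, we may assume that the $(u^\eps,v^\eps)$ are regular solutions, with controls $f^\eps\to f$ in $L^s(W^{1,s})$. We take $t_1=T$, and we omit the index $\eps$ in Steps 1 and 2. By Theorem \ref{T1} and Lemmas \ref{diss} and \ref{key}, for every $I\Subset\cI$,
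\begin{equation}\label{all}
M+Y(I)+\eps\iint_I\cD_1\le C_I .
\end{equation}

\step1 $\eps\nabla u\to0$ in $L^1(Q)$.

On $\{u\ge1\}$ we have $|\nabla u|\le Cu^{1/2}|\nabla u^{p/2}|$, so this set contributes $O(\eps^{1/2})$. For the rest, we use
$$
\frac d{dt}\int_\Omega e^{-u}+\eps\int_\Omega e^{-u}|\nabla u|^2=-\int_\Omega(1+u)e^{-u}\Delta v .
$$
By \eqref{B1}, this gives $\eps\iint_Q|\nabla u|^21_{\{u\le1\}}\le C\eps^{-1/2}$. So $\{u\le1\}$ contributes $O(\eps^{1/4})$.

\step2 Compactness of the entropy productions.

Fix $a\notin\cL$ and $\mathcal O:=(0,T)\times I$ with $I\Subset(0,\ell)$. By \eqref{size}, \eqref{der} and \eqref{grad},
$$
\eps|\zeta_uu_x|+\eps|\zeta_qq_x|\le C\eps\big(|u_x|+(H\cD_0)^{1/2}+(1+\rho)|q_x|\big).
$$
By Step 1 and \eqref{all}, this tends to $0$ in $L^1(\mathcal O)$. The remaining terms on the right of \eqref{bal} are bounded by
$$
C\big(\eps\cD_1+u\rho+\rho H+(1+\rho)|S|\big),
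$$
which is bounded in $L^1(\mathcal O)$. Since $L^1(\mathcal O)$ embeds compactly in $W^{-1,1}(\mathcal O)$, the sequence $\zeta_t+\Phi_x$ is precompact in $W^{-1,1}(\mathcal O)$. Also, by \eqref{size}, \eqref{H} and \eqref{all}, $\zeta$ is bounded in $L^4(\mathcal O)$ and $\Phi$ is bounded in $L^2(\mathcal O)$.

\step3 Strong convergence.

Along a subsequence, $(u^\eps,q^\eps)$ generates a Young measure $\nu_{t,x}$, and $q^\eps\rightharpoonup q$. By \eqref{all}, $\langle(1+u)\rho^2\rangle<\infty$ for a.e.\ $(t,x)$. For two pairs in $\mathcal P$, Step 2 allows us to apply Lemma \ref{divcurl} to the fields $(\eta_1,\Psi_1)$ and $(\Psi_2,-\eta_2)$, whose product is bounded in $L^{4/3}$. This gives \eqref{comm} for a.e.\ $(t,x)$. We do this for a countable dense set of values of $a$, and we extend the result to all $a\notin\cL$ by dominated convergence.

By Lemma \ref{red}, the first marginal of $\nu_{t,x}$ is a Dirac mass at some value $u(t,x)$, and $\nu_{t,x}$ itself is a Dirac mass wherever $u>0$. Hence $u^\eps\to u$ and $u^\eps q^\eps\to uq$ in measure, and $q^\eps\to q$ in measure on $\{u>0\}$.

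By \eqref{B2}, $(u^\eps)^p$ and $u^\eps\nabla v^\eps$ are bounded in $L^r((0,T)\times\Omega_\delta)$ for some $r>1$, so they converge in $L^1$ there. The integral of $(u^\eps)^p$ over the remaining set is uniformly small with $\delta$, by Lemma \ref{energy}. Thus $u^\eps\to u$ in $L^p(Q)$.

\step4 Passage to the limit.

The sequence $v^\eps$ is bounded in $L^\infty(H^1)$, and $\partial_tv^\eps$ is bounded in $L^1(Q)$. So, along a subsequence, $v^\eps\to v$ in $L^2(Q)$ and weakly-$*$ in $L^\infty(H^1)$. Since $\eps\Delta v^\eps\to0$ in $L^2(Q)$, we get
$$
\partial_tv^\eps\to u^p+fv-v\quad\mbox{in }L^1(Q).
$$
Therefore $v^\eps\to v$ in $C([0,T];L^1)$, and by interpolation in $C([0,T];L^r)$ for all $r<\infty$.

Steps 1 and 3 give \eqref{wf} when $n=1$, and also when $n=2$ and $\nabla\varphi=0$ near the origin. If $n=2$ and $p\ge2$, then $u\nabla v\in L^1(Q)$. In that case, given any $\varphi$, we use the test functions
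$$
\varphi(t,0)+\psi(|x|/\delta)\big(\varphi(t,x)-\varphi(t,0)\big),
$$
where $\psi$ is smooth, $\psi=0$ on $[0,1]$ and $\psi=1$ on $[2,\infty)$. Their derivatives are bounded uniformly in $\delta$, and we let $\delta\to0$.

Estimate \eqref{B2} passes to the limit by Fatou's lemma. Finally, if $f\le1$, we write the integral of \eqref{eid} as
$$
\mathcal E(u^\eps,v^\eps)(t)+\int_0^t\!\!\int_\Omega(1-f)|\nabla v^\eps|^2\le\mathcal E(u_0,v_0)+\int_0^t\!\!\int_\Omega v^\eps\nabla f\cdot\nabla v^\eps+o(1).
$$
The right side converges. For a.e.\ $t$, the left side is lower semicontinuous along a further subsequence. This proves \eqref{EI}.
\end{proof}

\begin{remark}\label{entrem}
Let $n=1$ and $f=1$. Let $(\eta,\Psi)$ be an entropy pair with $\eta$ convex, such that $|\eta|+|\Psi|$ is bounded on bounded sets and is $o((1+u)\rho^2)$ as $\rho\to\infty$. Then \eqref{bal}, \eqref{all} and Step 3 show that $\eta_t+\Psi_x\le0$ in every open subset of $Q$ where $u>0$ a.e. For $p>1$, this applies to the strictly convex entropy $\eta^\sharp$ of Lemma \ref{dom}. We do not know whether $q^\eps$ converges strongly on the vacuum set.
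\end{remark}

\end{document}
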